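\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{^\top}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\hieropo}{\texttt{HierOPO}\xspace}

\title{Optimal Rates for Multi-Task Off-Policy Learning\\ from Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommender system often has to learn one policy per user from a single log. Hong et al.\ modeled this problem by a hierarchical linear Gaussian bandit and proposed the algorithm \hieropo. For a task with $n_s$ observations in $d$ dimensions, they bounded its suboptimality, with posterior probability $1 - \delta$, by $O(d \sqrt{\log(1 / \delta) / n_s})$ plus a term that does not vanish as $n_s$ grows. We determine the optimal rate under their assumptions, and show that \hieropo attains it when its pessimism parameter is a small constant. On every dataset, the suboptimality is $O(\sqrt{(d + \log(1 / \delta)) / n_s})$. On all datasets outside a set of probability $\beta$, it is $O(\log(1 / \delta) / (\beta n_s))$ for fixed features and priors, with no margin condition. Both statements are cases of one non-asymptotic bound that holds for all $\delta$ and $\beta$. We prove a lower bound that matches it up to an absolute constant, jointly in the dimension, sample sizes, number of tasks, prior widths, and the two confidence levels.
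\end{abstract}

\section{Introduction}

When exploration is costly, policies for contextual bandits are learned from logged interactions. The log frequently covers many related tasks, such as the users of one service, and holds little data on each of them. A hierarchical prior lets the tasks share this data. \citet{hong} studied off-policy learning with such a prior. Their algorithm, \hieropo, maximizes a lower confidence bound (LCB) computed from the hierarchical posterior.

Their main theorem bounds the $(1 - \delta)$-quantile of the posterior suboptimality in task $s$ by
\begin{align}
  \sqrt{20} \, d \sqrt{\log(1 / \delta)} \, (\tilde{\sigma}_s + \bar{\sigma})\,.
  \label{eq:old}
\end{align}
Here $\tilde{\sigma}_s = O(1 / \sqrt{n_s})$ measures the uncertainty about the task, and $\bar{\sigma}$, which is of order $1 / \sqrt{m}$ for $m$ tasks, measures the uncertainty about what the tasks share. Both are defined in \eqref{eq:widths}. The bound takes this form for diagonal priors and features with at most one non-zero entry, and is weaker otherwise. \citet{petrik} saved a factor of $\sqrt{d}$ for one task without contexts, and \citet{aouali} bounded the expected suboptimality of the greedy policy in a related model. None of these bounds decays faster than $1 / \sqrt{n_s}$.

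A posterior error of order $1 / \sqrt{n_s}$ causes a loss of the same order only if quite different policies are nearly tied under the posterior mean. It causes a loss that is $\sqrt{k}$ times larger only if there are near-ties in about $k$ directions at once. The prior makes both events rare. We quantify how rare they are, for arbitrary features and context distributions.

We make four contributions. First, we replace \eqref{eq:old} with $\rho_s (2 \sqrt{d} + \sqrt{8 \log(1 / \delta)})$, where $\rho_s \leq \tilde{\sigma}_s + \bar{\sigma}$ and $\rho_s = O(1 / \sqrt{n_s})$ for any number of tasks. This holds on every dataset and needs no diagonal structure. Second, we show that the same quantile has expectation $O(\rho_s^2 \log(1 / \delta))$ over the logged rewards, which is a $1 / n_s$ rate. Third, we connect these two regimes by a Poisson-type tail bound over datasets. Finally, we show that no algorithm improves the resulting guarantee by more than a constant factor. The first contribution is elementary, and most of the new work is in the other three.

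\section{Setting}
\label{sec:setting}

\textbf{Notation.} We write $[n] = \{1, \dots, n\}$, $\|\cdot\|$ for the Euclidean norm, $\|v\|_M = \sqrt{v\T M v}$, and $\|M\|_F$ for the Frobenius norm. The eigenvalues of a symmetric $d \times d$ matrix are $\lambda_1(M) \geq \dots \geq \lambda_d(M)$. The standard normal distribution function is $\Phi$. Throughout, $L = \log(1 / \delta)$.

We use the linear Gaussian model of \citet{hong}. There are tasks $\cS = [m]$, a context distribution $P_\mathsf{x}$, a finite action set $\cA$, and features $\phi(x, a) \in \R^d$. The hyper-parameter and the task parameters are drawn as
\begin{align*}
  \mu_* \sim \cN(\mu_q, \Sigma_q)\,, \qquad
  \theta_{s, *} \mid \mu_* \sim \cN(\mu_*, \Sigma_0)
  \quad \text{independently for } s \in \cS\,,
\end{align*}
where $\mu_q$ and the positive definite matrices $\Sigma_q$ and $\Sigma_0$ are known. The dataset is $\cD = \{(S_t, X_t, A_t, Y_t)\}_{t \in [n]}$. Each reward $Y_t$ equals $\phi(X_t, A_t)\T \theta_{S_t, *}$ plus independent $\cN(0, \sigma^2)$ noise, with known $\sigma > 0$. Task $s$ appears $n_s$ times. The data come from a fixed logging policy, so the \emph{design} $(S_t, X_t, A_t)_{t \in [n]}$ is independent of the parameters and noise. We treat the design as fixed. A probability over $\cD$ refers to the distribution of the rewards under this model, including the draw of the parameters.

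A policy $\pi$ maps contexts to actions. Its \emph{mean feature} is $v_\pi = \E_{X \sim P_\mathsf{x}}[\phi(X, \pi(X))]$, and its value under parameter $\theta$ is $V(\pi; \theta) = v_\pi\T \theta$. We exclude the trivial case where all $v_\pi$ are zero. Let $\pi_\theta$ be an optimal policy under $\theta$. The \emph{suboptimality} of $\pi$ in task $s$ and its posterior quantile are
\begin{align}
  R_s(\pi) & = V(\pi_{\theta_{s, *}}; \theta_{s, *}) - V(\pi; \theta_{s, *})\,, \nonumber \\
  \varepsilon_s(\pi, \delta) & = \min \{\varepsilon : \Prob(R_s(\pi) \leq \varepsilon \mid \cD) \geq 1 - \delta\}\,.
  \label{eq:objective}
\end{align}
The quantity in \eqref{eq:objective} is the objective of \citet{hong}. It is a function of $\cD$, and we seek bounds on it that hold with probability at least $1 - \beta$ over $\cD$. Their theorem corresponds to $\beta = 0$.

\section{Algorithm}
\label{sec:algorithm}

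We recall \hieropo and the posterior that it uses \citep{hong}. For each task $s$, let
\begin{align*}
  G_s & = \sigma^{-2} \sum_{t : S_t = s} \phi(X_t, A_t) \phi(X_t, A_t)\T\,, &
  B_s & = \sigma^{-2} \sum_{t : S_t = s} \phi(X_t, A_t) Y_t\,, \\
  \tilde{\Sigma}_s & = (\Sigma_0^{-1} + G_s)^{-1}\,, &
  \Omega_s & = \Sigma_0^{-1} - \Sigma_0^{-1} \tilde{\Sigma}_s \Sigma_0^{-1}\,.
\end{align*}
The matrix $\Omega_s$ is the precision that task $s$ contributes about $\mu_*$. It equals $(\Sigma_0 + G_s^{-1})^{-1}$ when $G_s$ is invertible. Gaussian conditioning gives $\mu_* \mid \cD \sim \cN(\bar{\mu}, \bar{\Sigma})$ and $\theta_{s, *} \mid \cD \sim \cN(\hat{\theta}_s, \hat{\Sigma}_s)$, where
\begin{align*}
  \bar{\Sigma} & = \Big(\Sigma_q^{-1} + \sum_{z \in \cS} \Omega_z\Big)^{-1}, &
  \bar{\mu} & = \bar{\Sigma} \Big(\Sigma_q^{-1} \mu_q + \sum_{z \in \cS} \Sigma_0^{-1} \tilde{\Sigma}_z B_z\Big)\,, \\
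  \hat{\Sigma}_s & = \tilde{\Sigma}_s + \tilde{\Sigma}_s \Sigma_0^{-1} \bar{\Sigma} \Sigma_0^{-1} \tilde{\Sigma}_s\,, &
  \hat{\theta}_s & = \tilde{\Sigma}_s (\Sigma_0^{-1} \bar{\mu} + B_s)\,.
\end{align*}
The covariances depend only on the design. Given $\alpha \geq 0$, \hieropo returns
\begin{align}
  \hat{\pi}_s(x) \in \argmax_{a \in \cA} \
  \phi(x, a)\T \hat{\theta}_s - \alpha \|\phi(x, a)\|_{\hat{\Sigma}_s}\,.
  \label{eq:policy}
\end{align}
The bound \eqref{eq:old} is for $\alpha = \sqrt{5 d L}$. We analyze any $\alpha \in [0, 1 / 4]$. This range contains the greedy policy and the value $\alpha = 0.1$ that \citet{hong} used in their experiments. The resulting policy does not depend on $\delta$, $\beta$, or $P_\mathsf{x}$.

\section{Single-Task Analysis}
\label{sec:single}

We first consider one parameter and drop the index $s$. All that we need from the model is
\begin{align}
  \theta_* \sim \cN(\theta_0, \Sigma)\,, \qquad
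  \theta_* \mid \cD \sim \cN(\hat{\theta}, \hat{\Sigma})\,,
  \label{eq:gaussian}
\end{align}
where $\hat{\Sigma}$ is positive definite and not random. This holds in any linear Gaussian model with a fixed design and a non-degenerate prior.

Our bounds depend on two quantities. The first is a bound $\rho$ on $\|v_\pi\|_{\hat{\Sigma}}$, the posterior standard deviation of the value of a policy. The second is the \emph{residual dimension}
\begin{align}
  \hat{d} = \tr\big((U\T \Sigma U)^{-1} U\T \hat{\Sigma} U\big)\,,
  \label{eq:residual}
\end{align}
where the columns of $U$ are a basis of the span of the mean features $v_\pi$. It does not depend on the choice of the basis. The residual dimension adds up, over the relevant directions, the fraction of the prior variance that the data leave unexplained. Since $\hat{\Sigma} \preceq \Sigma$, we have $0 < \hat{d} \leq d$.

For $\beta \in [0, 1)$, define
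\begin{align}
  k(\hat{d}, \beta)
  & = \min \big\{k \in \mathbb{N} : k \geq e \hat{d}, \ (\hat{d} / k)^k \leq \beta\big\}\,, \nonumber \\
  \psi(\hat{d}, \delta, \beta)
  & = \min \bigg\{\frac{\sqrt{\hat{d}} \, L}{\beta}\,, \
  \sqrt{L + \min \{d, k(\hat{d}, \beta)\}}\bigg\}\,,
  \label{eq:psi}
\end{align}
with $k(\hat{d}, 0) = \infty$ and $\psi(\hat{d}, \delta, 0) = \sqrt{L + d}$. Both functions are non-decreasing in $\hat{d}$. The integer $k(\hat{d}, \beta)$ behaves like an upper quantile of a Poisson variable with mean $\hat{d}$, and is at most $\lceil \max \{e \hat{d}, \log(1 / \beta)\} \rceil$.

\begin{theorem}
\label{thm:single}
Assume \eqref{eq:gaussian} and that $\|v_\pi\|_{\hat{\Sigma}} \leq \rho$ for all policies $\pi$. Let $\hat{\pi}$ be the policy in \eqref{eq:policy} with $\alpha \in [0, 1 / 4]$. Then the following hold for any $\delta \in (0, 1 / 2]$.
\begin{enumerate}
  \item[(a)] On every dataset, $\varepsilon(\hat{\pi}, \delta) \leq \rho \, (2 \sqrt{d} + \sqrt{8 L})$.
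  \item[(b)] $\E[R(\hat{\pi})] \leq 2 \rho \sqrt{\hat{d}}$ and $\E[\varepsilon(\hat{\pi}, \delta)] \leq 28 \rho \sqrt{\hat{d}} \, L$.
  \item[(c)] For any $\beta \in [0, 1)$, with probability at least $1 - \beta$ over $\cD$, $\varepsilon(\hat{\pi}, \delta) \leq 31 \rho \, \psi(\hat{d}, \delta, \beta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{sec:single proof} and has four steps. We show that the loss due to pessimism is at most the posterior expected suboptimality of the greedy policy. Next, we bound the posterior quantile by how much Gaussian smoothing raises the optimal value function at $\hat{\theta}$. We then bound the mean of this increase by integrating by parts against the prior. Last, we bound its tail by moving the prior along the gradient of the smoothed value function. Near-ties in many directions make the Jacobian of this map exponentially large, so they must have a small probability.
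\end{proof}

\section{Multi-Task Analysis}
\label{sec:multi}

We return to the hierarchical model and make two assumptions.

\begin{assumption}
\label{ass:bounded}
All features satisfy $\|\phi(x, a)\| \leq 1$.
\end{assumption}

\begin{assumption}
\label{ass:coverage}
There is $\gamma > 0$ such that $G_z \succeq \gamma \sigma^{-2} n_z \, v_{\pi_\theta} v_{\pi_\theta}\T$ for all $z \in \cS$ and $\theta \in \R^d$.
\end{assumption}

\citet{hong} make Assumption~\ref{ass:bounded}, and their coverage condition is
\begin{align}
  G_z \succeq \gamma \sigma^{-2} n_z \,
  \E_{X \sim P_\mathsf{x}}[\phi(X, \pi_\theta(X)) \phi(X, \pi_\theta(X))\T]
  \quad \text{for all } z \text{ and } \theta\,.
  \label{eq:old coverage}
\end{align}
By Jensen's inequality, \eqref{eq:old coverage} implies Assumption~\ref{ass:coverage} with the same $\gamma$.

Let $N_z = \gamma \sigma^{-2} n_z$, $\sigma_0^2 = \lambda_1(\Sigma_0)$, and $\sigma_q^2 = \lambda_1(\Sigma_q)$. The two widths in \eqref{eq:old} are given by
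\begin{align}
  \tilde{\sigma}_s^2 = \frac{1}{\sigma_0^{-2} + N_s}\,, \qquad
  \bar{\sigma}^2 = \Big(\sigma_q^{-2} + \sum_{z \in \cS} \frac{N_z}{1 + \sigma_0^2 N_z}\Big)^{-1}.
  \label{eq:widths}
\end{align}
Let $\hat{d}_s$ be the residual dimension \eqref{eq:residual} for $\Sigma = \Sigma_0 + \Sigma_q$ and $\hat{\Sigma} = \hat{\Sigma}_s$. We can now state our main upper bound.

\begin{theorem}
\label{thm:multi}
Let Assumptions~\ref{ass:bounded} and~\ref{ass:coverage} hold, and let $\hat{\pi}_s$ be the output of \hieropo with $\alpha \in [0, 1 / 4]$. Define
\begin{align*}
  \rho_s^2 = \underbrace{\tilde{\sigma}_s^2}_{\text{Task term}} +
  \underbrace{\frac{\bar{\sigma}^2}{(1 + \sigma_0^2 N_s)^2}}_{\text{Hyper-parameter term}}.
\end{align*}
Then the following hold for any task $s$ and $\delta \in (0, 1 / 2]$.
\begin{enumerate}
  \item[(a)] On every dataset, $\varepsilon_s(\hat{\pi}_s, \delta) \leq \rho_s (2 \sqrt{d} + \sqrt{8 L})$.
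  \item[(b)] $\E[R_s(\hat{\pi}_s)] \leq 2 \rho_s \sqrt{\hat{d}_s}$ and $\E[\varepsilon_s(\hat{\pi}_s, \delta)] \leq 28 \rho_s \sqrt{\hat{d}_s} \, L$.
  \item[(c)] For any $\beta \in [0, 1)$, with probability at least $1 - \beta$ over $\cD$,
  \begin{align*}
    \varepsilon_s(\hat{\pi}_s, \delta) \leq 31 \rho_s \, \psi(\hat{d}_s, \delta, \beta)\,.
  \end{align*}
\end{enumerate}
Moreover, $\hat{d}_s \leq \min \{d, \kappa^2 \rho_s^2\}$ for a finite $\kappa$ that depends only on $\phi$, $P_\mathsf{x}$, and $\Sigma_0 + \Sigma_q$. If $G_z \succeq N_z I_d$ for all $z$, one can take $\kappa^2 = d / \lambda_d(\Sigma_0 + \Sigma_q)$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{sec:multi proof}. We note that covering all optimal policies implies covering all policies. We then pass this rank-one inequality up and down the hierarchy to get $\|v_\pi\|_{\hat{\Sigma}_s} \leq \rho_s$, and apply Theorem~\ref{thm:single}.
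\end{proof}

The next theorem shows that every term in $\rho_s \psi$ is needed.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $c > 0$ with the following property. Take any $d \geq 2$, $m \geq 1$, $s \in \cS$, $\sigma, \sigma_0, \sigma_q > 0$, $\gamma \in (0, 1 / (2 d)]$, $\delta \in (0, 1 / 8]$, and $\beta \in [0, 1 / 8]$. Let each $n_z$ be a non-negative multiple of $2 d$, and put $\bar{d} = d \rho_s^2 / (\sigma_0^2 + \sigma_q^2)$. Then there is a problem with finitely many contexts and actions, $\mu_q = 0$, $\Sigma_q = \sigma_q^2 I_d$, and $\Sigma_0 = \sigma_0^2 I_d$, in which Assumption~\ref{ass:bounded} and \eqref{eq:old coverage} hold, $\hat{d}_s \leq \bar{d}$, and with probability greater than $\beta$ over $\cD$,
\begin{align*}
  \varepsilon_s(\pi, \delta) \geq c \, \rho_s \, \psi(\bar{d}, \delta, \beta)
\end{align*}
for all policies $\pi$, deterministic or stochastic.
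\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{sec:lower proof} and uses three action sets. A ball gives the term $\sqrt{\bar{d}}$. A rounded packing of the sphere gives $\min \{\sqrt{\bar{d}} L / \beta, \sqrt{L}\}$. A product of packings gives the Poisson-type term.
\end{proof}

\subsection{Discussion}

\paragraph{Every dataset.} Theorem~\ref{thm:multi}(a) is a guarantee of the same kind as \eqref{eq:old}. It reduces $d \sqrt{L}$ to $\sqrt{d} + \sqrt{L}$ and divides $\bar{\sigma}$ by $1 + \sigma_0^2 N_s$. The second change matters when $m$ is fixed. In that case $\bar{\sigma}^2 \geq (\sigma_q^{-2} + m \sigma_0^{-2})^{-1}$ for any amount of data, so \eqref{eq:old} does not tend to zero, while $\rho_s^2 \leq 1 / N_s$ by \eqref{eq:rho identity}. We also need neither the diagonal structure behind \eqref{eq:old} nor the inverse second moments of the features that \citet{hong} pay without it.

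\paragraph{Typical datasets.} By part (b) and Markov's inequality, with probability at least $1 - \beta$,
\begin{align*}
  \varepsilon_s(\hat{\pi}_s, \delta)
  \leq \frac{28 \kappa \rho_s^2 L}{\beta}
  \leq \frac{28 \kappa \sigma^2 \log(1 / \delta)}{\beta \gamma n_s}\,.
\end{align*}
The expected suboptimality is at most $2 \kappa \rho_s^2$. When $G_z \succeq N_z I_d$, these bounds are uniform over all action sets and context distributions. When all tasks have $n_s$ observations, the hyper-parameter term of $\rho_s^2$ is $O(1 / (m n_s^2))$, whereas its counterpart in \eqref{eq:old} is of order $1 / \sqrt{m}$.

\paragraph{Rare datasets.} The factor $1 / \beta$ is unavoidable by Theorem~\ref{thm:lower}, so the $1 / n_s$ rate is lost for very small $\beta$. The dimension returns much more slowly. Take $\beta = n_s^{-b}$ for a fixed $b > 0$. Since $\hat{d}_s = O(1 / n_s)$, we have $k(\hat{d}_s, \beta) \leq b + 1$ for large $n_s$. Part (c) then gives $31 \rho_s \sqrt{L + b + 1}$, which saves the entire factor $d$ in \eqref{eq:old}.

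\paragraph{Optimality and scope.} Since $\psi$ is non-decreasing in its first argument, Theorem~\ref{thm:lower} matches part (c). It matches part (a) at $\beta = 0$. At $\beta = \delta = 1 / 8$, we have $\psi(\bar{d}, \delta, \beta) \geq \sqrt{\bar{d}}$, so it also matches the bound on $\E[R_s(\hat{\pi}_s)]$. These are worst-case statements over problems with $\gamma \leq 1 / (2 d)$, a range that contains the order $1 / d$ that \citet{hong} associate with uniform logging. The hard problems can have very many actions. We do not claim optimality for larger $\gamma$ or for a bounded number of actions. Finally, the $1 / n_s$ rate survives stronger pessimism: for $\alpha \geq 1 / 4$, Lemmas~\ref{lem:pessimism} and~\ref{lem:mean} give $\E[R_s(\hat{\pi}_s)] \leq (1 + 16 \alpha^2) \kappa \rho_s^2$.

\section{Related Work}

\paragraph{Bayesian off-policy learning.} The model, the objective, and the algorithm are due to \citet{hong}. For one task without contexts, \citet{petrik} criticize LCBs, propose a randomized policy, and bound its posterior quantile by $2 \tilde{\sigma}_s \sqrt{\min \{2 \log(|\cA| / \delta), 5 d L\}}$. Part (a) of our theorems turns $d L$ into $d + L$ and allows contexts. Their other branch follows, up to a constant, from Lemma~\ref{lem:quantile} and \eqref{eq:width}. \citet{aouali} show that the greedy policy minimizes the expected suboptimality, and bound it by $O(1 / \sqrt{n})$ under a prior that correlates the actions. They treat a random design and need coverage only of the optimal actions. Theorem~\ref{thm:single} applies to their Gaussian model given the design, and yields $O(1 / n)$ when the posterior covariance is $O(1 / n)$.

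\paragraph{Frequentist off-policy learning.} Pessimism with pointwise confidence widths was analyzed by \citet{jin}. Measuring coverage through the mean feature of a policy is known to save up to $\sqrt{d}$ over that analysis \citep{zanette,li}. We take this idea from those works. Our faster rate relies on averaging over the prior and does not contradict their minimax lower bounds.

\paragraph{Fast rates from a prior.} It is known that a continuous prior makes small gaps unlikely. \citet{komiyama} prove an asymptotic $\Theta(1 / n)$ Bayesian simple regret in Bernoulli bandits with a fixed number of arms. \citet{nguyen} bound the probability of choosing a wrong arm by $O(1 / \sqrt{n})$ under fixed allocations in linear and hierarchical bandits, through a sum over pairs of arms. The same effect is used online by \citet{raghavan} and \citet{atsidakou}. In comparison, our bounds are non-asymptotic, involve no sum over actions, and describe the tail over datasets.

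\paragraph{Gaussian techniques.} Controlling regret by the Hessian of a smoothed support function is standard in online learning \citep{abernethy}. \citet{ota} controls the near-maximizers of a Gaussian process by integrating a divergence by parts, and Lemma~\ref{lem:mean} is an argument of the same type. The dilation step in Lemma~\ref{lem:quantile} is an inequality of \citet{landau}. The change of variables in Lemma~\ref{lem:tail} is modeled on transport proofs of Gaussian inequalities \citep{cordero}. The quadratic rounding in our lower bound is the sparsemax of \citet{martins}.

\section{Conclusions}

We characterized, up to an absolute constant, the worst-case posterior suboptimality in multi-task off-policy learning at any small failure probability over the data. The optimal rate moves from $1 / n_s$ on typical datasets to $\sqrt{(d + \log(1 / \delta)) / n_s}$ on the worst ones, and one policy attains all of it. Several questions remain open. The rate may be better when there are few actions. Our bounds over datasets are proved for a well-specified Gaussian prior and non-adaptive logging, and it would be useful to relax both.

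\begin{thebibliography}{99}

\bibitem[Abernethy et al.(2014)]{abernethy}
J.~Abernethy, C.~Lee, A.~Sinha, and A.~Tewari. Online linear optimization via smoothing. In \emph{COLT}, 2014.

\bibitem[Aouali et al.(2025)]{aouali}
I.~Aouali, V.-E.~Brunel, D.~Rohde, and A.~Korba. Bayesian off-policy evaluation and learning for large action spaces. In \emph{AISTATS}, 2025. arXiv:2402.14664.

\bibitem[Atsidakou et al.(2023)]{atsidakou}
A.~Atsidakou, B.~Kveton, S.~Katariya, C.~Caramanis, and S.~Sanghavi. Finite-time logarithmic Bayes regret upper bounds. arXiv:2306.09136, 2023.

\bibitem[Boucheron et al.(2013)]{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Cordero-Erausquin(2002)]{cordero}
D.~Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. \emph{Archive for Rational Mechanics and Analysis}, 161, 2002.

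\bibitem[Hong et al.(2023)]{hong}
J.~Hong, B.~Kveton, M.~Zaheer, S.~Katariya, and M.~Ghavamzadeh. Multi-task off-policy learning from bandit feedback. In \emph{ICML}, 2023. Statements are quoted from arXiv:2212.04720.

\bibitem[Jin et al.(2021)]{jin}
Y.~Jin, Z.~Yang, and Z.~Wang. Is pessimism provably efficient for offline RL? In \emph{ICML}, 2021.

\bibitem[Komiyama et al.(2023)]{komiyama}
J.~Komiyama, K.~Ariu, M.~Kato, and C.~Qin. Rate-optimal Bayesian simple regret in best arm identification. arXiv:2111.09885, version of 2023.

\bibitem[Landau and Shepp(1970)]{landau}
H.~J.~Landau and L.~A.~Shepp. On the supremum of a Gaussian process. \emph{Sankhy\=a, Series A}, 32, 1970.

\bibitem[Li et al.(2022)]{li}
G.~Li, C.~Ma, and N.~Srebro. Pessimism for offline linear contextual bandits using $\ell_p$ confidence sets. In \emph{NeurIPS}, 2022. arXiv:2205.10671.

\bibitem[Martins and Astudillo(2016)]{martins}
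A.~Martins and R.~Astudillo. From softmax to sparsemax: A sparse model of attention and multi-label classification. In \emph{ICML}, 2016.

\bibitem[Nguyen et al.(2025)]{nguyen}
N.~Nguyen, I.~Aouali, A.~Gy\"orgy, and C.~Vernade. Prior-dependent allocations for Bayesian fixed-budget best-arm identification in structured bandits. In \emph{AISTATS}, 2025. arXiv:2402.05878.

\bibitem[Ota(2026)]{ota}
H.~Ota. Sharp bounds for near-maximizers of Gaussian processes. arXiv:2611.16233, 2026.

\bibitem[Petrik et al.(2024)]{petrik}
M.~Petrik, G.~Tennenholtz, and M.~Ghavamzadeh. Bayesian regret minimization in offline bandits. In \emph{ICML}, 2024. arXiv:2306.01237.

\bibitem[Raghavan et al.(2020)]{raghavan}
M.~Raghavan, A.~Slivkins, J.~Wortman Vaughan, and Z.~S.~Wu. Greedy algorithm almost dominates in smoothed contextual bandits. arXiv:2005.10624, 2020.

\bibitem[Zanette et al.(2021)]{zanette}
A.~Zanette, M.~J.~Wainwright, and E.~Brunskill. Provable benefits of actor-critic methods for offline reinforcement learning. In \emph{NeurIPS}, 2021.

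\end{thebibliography}

\appendix

\section{Appendix}

Below, $Z$ is a standard normal vector and $\mathbb{B}$ is the closed unit ball. We use two classical results \citep[Chapters 5 and 10]{blm}.
\begin{itemize}
  \item \emph{Gaussian concentration.} If $f$ is $C$-Lipschitz, then $\E[e^{\tau (f(Z) - \E f(Z))}] \leq e^{\tau^2 C^2 / 2}$ for all $\tau$. Hence $\Prob(f(Z) > \E f(Z) + u) \leq e^{-u^2 / (2 C^2)}$ for $u \geq 0$.
  \item \emph{Gaussian isoperimetry.} If $A$ is closed and $\Prob(Z \in A) \geq \Phi(a)$, then $\Prob(Z \in A + u \mathbb{B}) \geq \Phi(a + u)$ for $u \geq 0$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:single}}
\label{sec:single proof}

We first change coordinates so that the posterior covariance is the identity. Let $U \in \R^{d \times r}$ be as in \eqref{eq:residual}, $M = U\T \hat{\Sigma} U$, and $\vartheta = M^{-1/2} U\T \theta_*$. Define $\hat{\vartheta}$ and $\vartheta_0$ from $\hat{\theta}$ and $\theta_0$ in the same way. Then
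\begin{align*}
  \vartheta \sim \cN(\vartheta_0, \Lambda^{-1})\,, \qquad
  \vartheta \mid \cD \sim \cN(\hat{\vartheta}, I_r)\,, \qquad
  \tr \Lambda = \hat{d}\,,
\end{align*}
where $\Lambda = M^{1/2} (U\T \Sigma U)^{-1} M^{1/2}$. Write $v_\pi = U c_\pi$ and $u_\pi = M^{1/2} c_\pi / \rho$. Then $\|u_\pi\| \leq 1$ and $V(\pi; \theta_*) = \rho \, u_\pi\T \vartheta$. Let
\begin{align*}
  F(y) = \sup_\pi u_\pi\T y\,, \qquad
  \cR(y) = F(y) - u_{\hat{\pi}}\T y\,.
\end{align*}
The function $F$ is convex, $1$-Lipschitz, and not random. Given $\cD$, the function $\cR$ is convex, non-negative, and $2$-Lipschitz, and $R(\hat{\pi}) = \rho \, \cR(\vartheta)$. For $t > 0$, let
\begin{align*}
  F_t(y) = \E[F(y + t Z)]\,, \qquad
  g_t(y) = F_t(y) - F(y)\,, \qquad
  T_t(y) = \tr \nabla^2 F_t(y)\,.
\end{align*}
The function $F_t$ is smooth and convex, with $\|\nabla F_t\| \leq 1$ and $\nabla^2 F_t(y) = t^{-1} \E[\nabla F(y + t Z) Z\T]$. The map $t \mapsto g_t(y)$ is convex and non-negative, and tends to zero at $t = 0$. So it is non-decreasing. Since $F$ is subadditive,
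\begin{align}
  g_1(y) \leq \E\big[\sup\nolimits_\pi u_\pi\T Z\big] \leq \sqrt{r} \leq \sqrt{d}\,.
  \label{eq:width}
\end{align}
With a single context, the middle term is also at most $\sqrt{2 \log |\cA|}$.

Our first lemma bounds the posterior mean value that is lost to pessimism.

\begin{lemma}
\label{lem:pessimism}
For any $\alpha \geq 0$ and any $t > 0$ with $t \geq 4 \alpha$, we have $\cR(\hat{\vartheta}) \leq g_t(\hat{\vartheta})$.
\end{lemma}
\begin{proof}
Fix $\cD$ and a context $x$. Let $a$ maximize $\phi(x, a)\T \hat{\theta}$, and put $w = \phi(x, \hat{\pi}(x)) - \phi(x, a)$ and $\ell = -w\T \hat{\theta} \geq 0$. By \eqref{eq:policy} and the triangle inequality, $\ell \leq \alpha \|w\|_{\hat{\Sigma}}$. For $\xi \sim \cN(0, \hat{\Sigma})$,
\begin{align*}
  \E_\xi\Big[\max_{a'} \phi(x, a')\T (\hat{\theta} + t \xi)\Big] - \phi(x, a)\T \hat{\theta}
  & = \E_\xi\Big[\max_{a'} \, (\phi(x, a') - \phi(x, a))\T (\hat{\theta} + t \xi)\Big] \\
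  & \geq \E_\xi\big[(t w\T \xi - \ell) \, \mathbf{1}\{w\T \xi > 0\}\big] \\
  & \geq \frac{t \|w\|_{\hat{\Sigma}}}{\sqrt{2 \pi}} - \frac{\ell}{2}
  \geq \Big(\frac{4}{\sqrt{2 \pi}} - \frac{1}{2}\Big) \ell
  \geq \ell\,.
\end{align*}
The first inequality takes $a' = \hat{\pi}(x)$ when $w\T \xi > 0$ and $a' = a$ otherwise. Averaging over $x \sim P_\mathsf{x}$ turns the left side into $\rho \, g_t(\hat{\vartheta})$ and the right side into $\rho \, \cR(\hat{\vartheta})$.
\end{proof}

From now on, $\alpha \leq 1 / 4$. Lemma~\ref{lem:pessimism} implies that for all $t \geq 1$,
\begin{align}
  \E_Z[\cR(\hat{\vartheta} + t Z)]
  = g_t(\hat{\vartheta}) + \cR(\hat{\vartheta})
  \leq 2 g_t(\hat{\vartheta})\,.
  \label{eq:posterior mean}
\end{align}
We turn this into two bounds on the posterior quantile.

\begin{lemma}
\label{lem:quantile}
Let $\delta \in (0, 1 / 2]$ and $t = \sqrt{2 L}$. On every dataset,
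\begin{align*}
  \varepsilon(\hat{\pi}, \delta) \leq \rho \, \big(2 g_1(\hat{\vartheta}) + \sqrt{8 L}\big)
  \qquad \text{and} \qquad
  \varepsilon(\hat{\pi}, \delta) \leq 14 \rho \, g_t(\hat{\vartheta})\,.
\end{align*}
\end{lemma}
\begin{proof}
The first bound follows from \eqref{eq:posterior mean} and Gaussian concentration for the $2$-Lipschitz function $\cR$.

For the second, note that $t > 1$ and let $A = \{u : \cR(\hat{\vartheta} + t u) \leq 14 g_t(\hat{\vartheta})\}$. This set is closed and convex. By \eqref{eq:posterior mean} and Markov's inequality, $\Prob(Z \in A) \geq 6 / 7 > \Phi(1)$. It follows that $\mathbb{B} \subseteq A$, since otherwise a separating hyperplane would place $A$ in a half-space of Gaussian measure at most $\Phi(1)$. By convexity, $t A = A + (t - 1) A \supseteq A + (t - 1) \mathbb{B}$. Isoperimetry gives
\begin{align*}
  \Prob_Z\big(\cR(\hat{\vartheta} + Z) \leq 14 g_t(\hat{\vartheta})\big)
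  = \Prob(Z \in t A) \geq \Phi(t) \geq 1 - e^{-t^2 / 2} = 1 - \delta\,,
\end{align*}
which is the claim.
\end{proof}

It remains to control $g_t(\hat{\vartheta})$ over datasets. The heat equation gives $\partial_t F_t = t \, T_t$. Since $t \mapsto g_t(y)$ is convex, $g_t(y) \leq t \, \partial_u F_u(y) = t u \, T_u(y)$ for all $u \geq t$. Since $\vartheta \mid \cD \sim \cN(\hat{\vartheta}, I_r)$, composing Gaussian convolutions gives $T_u(\hat{\vartheta}) = \E[T_{\sqrt{u^2 - 1}}(\vartheta) \mid \cD]$ for $u > 1$. Therefore,
\begin{align}
  g_t(\hat{\vartheta}) \leq t u \, \E\big[T_{\sqrt{u^2 - 1}}(\vartheta) \,\big|\, \cD\big]
  \qquad \text{whenever } u \geq t \text{ and } u > 1\,.
  \label{eq:transfer}
\end{align}
This lets us work with $\vartheta$, whose distribution is the prior.

\begin{lemma}
\label{lem:mean}
For any $t \geq 1$, we have $\E[g_t(\hat{\vartheta})] \leq t^2 \sqrt{\hat{d}}$.
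\end{lemma}
\begin{proof}
For any $b > 0$, Gaussian integration by parts yields
\begin{align*}
  \E[T_b(\vartheta)]
  = \E[\nabla F_b(\vartheta)\T \Lambda (\vartheta - \vartheta_0)]
  \leq \E \|\Lambda (\vartheta - \vartheta_0)\|
  \leq \sqrt{\tr \Lambda} = \sqrt{\hat{d}}\,.
\end{align*}
Take expectations in \eqref{eq:transfer} and let $u \downarrow t$.
\end{proof}

The last lemma is the key step.

\begin{lemma}
\label{lem:tail}
For any integer $k \geq e \hat{d}$, we have $\Prob(g_1(\hat{\vartheta}) > 15 \sqrt{k}) \leq (\hat{d} / k)^k$.
\end{lemma}
\begin{proof}
By \eqref{eq:width}, we may assume $k < r$. Let $H(y) = \nabla^2 F_1(y) = \E[\nabla F(y + Z) Z\T]$, which is positive semi-definite. The coordinates of $Z$ are orthonormal random variables, so Bessel's inequality gives
\begin{align*}
  \|H(y)\|_F^2 \leq \E \|\nabla F(y + Z)\|^2 \leq 1\,.
\end{align*}
Let $P$ be the orthogonal projection onto the complement of $k$ leading eigenvectors of $\Lambda$. Then $P$ commutes with $\Lambda$ and $\lambda_1(P \Lambda P) \leq \hat{d} / k$. Since $\|I_r - P\|_F = \sqrt{k}$,
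\begin{align}
  \tr(P H(y) P) \geq T_1(y) - \sqrt{k}\,.
  \label{eq:projected trace}
\end{align}

\emph{Change of variables.} Let $\tau = k / \sqrt{\hat{d}}$ and $\Psi(y) = y + \tau P \nabla F_1(y)$. This map is injective. Indeed, if $\Psi(y) = \Psi(y')$, then $y - y'$ is in the range of $P$, and by the convexity of $F_1$,
\begin{align*}
  \|y - y'\|^2 = -\tau (y - y')\T (\nabla F_1(y) - \nabla F_1(y')) \leq 0\,.
\end{align*}
Its Jacobian is $J(y) = \det(I_r + \tau P H(y)) = \det(I_r + \tau P H(y) P) \geq 1$. Hence the density $p$ of $\vartheta$ satisfies $\int p(\Psi(y)) J(y) \, dy \leq 1$. Put $W(y) = \|P \Lambda (y - \vartheta_0)\|$. Expanding the Gaussian density and using $\|\nabla F_1\| \leq 1$, we get
\begin{align*}
  \frac{p(\Psi(y))}{p(y)}
  \geq \exp\Big(-\tau W(y) - \frac{\tau^2 \hat{d}}{2 k}\Big)
  = e^{-\tau W(y) - k / 2}\,.
\end{align*}
Thus $\E[J(\vartheta) e^{-\tau W(\vartheta)}] \leq e^{k / 2}$. The variable $W(\vartheta)$ is distributed as $\|P \Lambda^{1/2} Z\|$, which has mean at most $\sqrt{\hat{d}}$ and is $(\hat{d} / k)^{1/2}$-Lipschitz in $Z$. By Gaussian concentration, $\E[e^{\tau W(\vartheta)}] \leq e^{3 k / 2}$. The Cauchy--Schwarz inequality now gives
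\begin{align}
  \E\big[\sqrt{J(\vartheta)}\big] \leq e^k\,.
  \label{eq:jacobian}
\end{align}

\emph{From the Jacobian to the trace.} Let $\ell = \log(1 + (k / \hat{d})^{1/2})$, so that $\ell \geq \frac{1}{2} \log(k / \hat{d})$. For $h \geq 0$, the concavity and monotonicity of the logarithm give
\begin{align*}
  \log(1 + \tau h) \geq \ell \min \{\sqrt{k} h, 1\} \geq \ell \, (\sqrt{k} h - k h^2 / 4)\,.
\end{align*}
We sum this over the eigenvalues $h$ of $P H(y) P$, whose squares add up to at most $1$. With \eqref{eq:projected trace}, we obtain
\begin{align*}
  \log J(y) \geq \ell \, \big(\sqrt{k} \, T_1(y) - 5 k / 4\big)\,.
\end{align*}
By \eqref{eq:transfer} with $t = 1$ and $u = \sqrt{2}$, we have $g_1(\hat{\vartheta}) / \sqrt{2} \leq \E[T_1(\vartheta) \mid \cD]$. The conditional Jensen inequality and \eqref{eq:jacobian} then yield
\begin{align*}
  \E\bigg[\exp\bigg(\frac{\ell}{2} \Big(\sqrt{k / 2} \; g_1(\hat{\vartheta}) - \frac{5 k}{4}\Big)\bigg)\bigg]
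  \leq e^k\,.
\end{align*}
Since $15 / \sqrt{2} - 5 / 4 > 8$, Markov's inequality gives
\begin{align*}
  \Prob(g_1(\hat{\vartheta}) > 15 \sqrt{k})
  \leq e^{k - 4 \ell k} \leq e^k (\hat{d} / k)^{2 k} \leq (\hat{d} / k)^k\,,
\end{align*}
where the last step uses $k \geq e \hat{d}$.
\end{proof}

We now assemble the theorem. Part (a) is the first bound of Lemma~\ref{lem:quantile} combined with \eqref{eq:width}. Part (b) follows by applying Lemma~\ref{lem:mean} to \eqref{eq:posterior mean} with $t = 1$, and to the second bound of Lemma~\ref{lem:quantile}.

For $\beta = 0$, part (c) follows from (a). For $\beta > 0$, part (b) and Markov's inequality give $\varepsilon(\hat{\pi}, \delta) \leq 28 \rho \sqrt{\hat{d}} L / \beta$ with probability at least $1 - \beta$. With $k = k(\hat{d}, \beta)$, Lemmas~\ref{lem:quantile} and~\ref{lem:tail} and \eqref{eq:width} give
\begin{align*}
  \varepsilon(\hat{\pi}, \delta)
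  \leq \rho \, \big(30 \sqrt{\min \{d, k\}} + \sqrt{8 L}\big)
  \leq 31 \rho \sqrt{L + \min \{d, k\}}
\end{align*}
with probability at least $1 - \beta$. Neither threshold is random, so we can use the smaller one without a union bound. \qed

\subsection{Proof of Theorem~\ref{thm:multi}}
\label{sec:multi proof}

The parameter $\theta_{s, *}$ satisfies \eqref{eq:gaussian} with $\Sigma = \Sigma_0 + \Sigma_q$ and $\hat{\Sigma} = \hat{\Sigma}_s$. To apply Theorem~\ref{thm:single}, we need to bound $\|v_\pi\|_{\hat{\Sigma}_s}$. Let
\begin{align*}
  \bar{\sigma}_{-s}^2 = \Big(\sigma_q^{-2} + \sum_{z \neq s} \frac{N_z}{1 + \sigma_0^2 N_z}\Big)^{-1}
\end{align*}
and $b = 1 + \sigma_0^2 N_s$. Then $\tilde{\sigma}_s^2 = \sigma_0^2 / b$ and $\bar{\sigma}^2 = b \bar{\sigma}_{-s}^2 / (b + N_s \bar{\sigma}_{-s}^2)$, so
\begin{align}
  \rho_s^2
  = \frac{\sigma_0^2}{b} + \frac{\bar{\sigma}_{-s}^2}{b (b + N_s \bar{\sigma}_{-s}^2)}
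  = \Big(\frac{1}{\sigma_0^2 + \bar{\sigma}_{-s}^2} + N_s\Big)^{-1}.
  \label{eq:rho identity}
\end{align}

\begin{lemma}
\label{lem:variance}
If $\|v\| \leq 1$ and $G_z \succeq N_z v v\T$ for all $z \in \cS$, then $\|v\|_{\hat{\Sigma}_s} \leq \rho_s$.
\end{lemma}
\begin{proof}
For a positive definite $A$ and $c > 0$, the inequalities $v\T A v \leq c$ and $A^{-1} \succeq v v\T / c$ are equivalent. In particular, $\Sigma_0^{-1} \succeq \sigma_0^{-2} v v\T$ and $\Sigma_q^{-1} \succeq \sigma_q^{-2} v v\T$. For any $w \in \R^d$,
\begin{align*}
  w\T \Omega_z w
  & = \min_{u \in \R^d} \big\{(w - u)\T \Sigma_0^{-1} (w - u) + u\T G_z u\big\} \\
  & \geq \min_{x \in \R} \big\{\sigma_0^{-2} (v\T w - x)^2 + N_z x^2\big\}
  = \frac{N_z}{1 + \sigma_0^2 N_z} (v\T w)^2\,.
\end{align*}
Hence $\bar{\Sigma}_{-s} = (\Sigma_q^{-1} + \sum_{z \neq s} \Omega_z)^{-1}$ satisfies $v\T \bar{\Sigma}_{-s} v \leq \bar{\sigma}_{-s}^2$. Given the data of the other tasks, $\theta_{s, *}$ is Gaussian with covariance $\Sigma_0 + \bar{\Sigma}_{-s}$. Conditioning also on the data of task $s$ gives
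\begin{align*}
  \hat{\Sigma}_s^{-1}
  = (\Sigma_0 + \bar{\Sigma}_{-s})^{-1} + G_s
  \succeq \Big(\frac{1}{\sigma_0^2 + \bar{\sigma}_{-s}^2} + N_s\Big) v v\T\,.
\end{align*}
The claim follows from \eqref{eq:rho identity}.
\end{proof}

Take any policy $\pi$ and $w \in \R^d$. The optimality of $\pi_w$ and $\pi_{-w}$ gives $v_{\pi_{-w}}\T w \leq v_\pi\T w \leq v_{\pi_w}\T w$. By Assumption~\ref{ass:coverage},
\begin{align*}
  N_z (v_\pi\T w)^2
  \leq N_z \max \big\{(v_{\pi_w}\T w)^2, (v_{\pi_{-w}}\T w)^2\big\}
  \leq w\T G_z w\,.
\end{align*}
Also $\|v_\pi\| \leq 1$ by Assumption~\ref{ass:bounded}. So Lemma~\ref{lem:variance} applies to every $v_\pi$, and Theorem~\ref{thm:single} yields (a)--(c).

To bound $\hat{d}_s$, choose the $r$ columns of $U$ among the mean features. Then $\tr(U\T \hat{\Sigma}_s U) \leq r \rho_s^2$, so $\hat{d}_s \leq \kappa^2 \rho_s^2$ with $\kappa^2 = r / \lambda_r(U\T \Sigma U)$. If $G_z \succeq N_z I_d$ for all $z$, then Lemma~\ref{lem:variance} applies to all unit vectors and $\hat{\Sigma}_s \preceq \rho_s^2 I_d$. Taking orthonormal columns in $U$ gives $\hat{d}_s \leq d \rho_s^2 / \lambda_d(\Sigma)$. \qed

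\subsection{Proof of Theorem~\ref{thm:lower}}
\label{sec:lower proof}

We may assume $\beta > 0$, because $\psi(\bar{d}, \delta, \beta) = \psi(\bar{d}, \delta, 0)$ for all small enough $\beta > 0$.

\paragraph{The problem.} Let $\cK \subseteq \mathbb{B} \subset \R^d$ be a finite set that contains $0$. Its elements are the actions. The contexts are $0, 1, \dots, d$, with $P_\mathsf{x}(0) = 1 / 2$ and $P_\mathsf{x}(i) = 1 / (2 d)$ for $i \in [d]$. The features are $\phi(0, a) = a$ and $\phi(i, a) = \sqrt{2 \gamma d} \, e_i$, where $e_i$ is the $i$-th standard basis vector. The logging policy takes action $0$, and context $x$ appears exactly $n_z P_\mathsf{x}(x)$ times in task $z$.

Assumption~\ref{ass:bounded} holds and $G_z = N_z I_d$, so \eqref{eq:old coverage} holds too. The formulas in Section~\ref{sec:algorithm} give $\hat{\Sigma}_s = \rho_s^2 I_d$, and thus $\hat{d}_s \leq \bar{d} \leq d$. By joint Gaussianity, we can write
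\begin{align*}
  \hat{\theta}_s = \rho_s y\,, \qquad
  \theta_{s, *} = \rho_s (y + Z)\,, \qquad
  y = \nu \zeta\,, \qquad
  \nu = \sqrt{d / \bar{d} - 1} \leq \sqrt{d / \bar{d}}\,,
\end{align*}
where $\zeta$ and $Z$ are standard normal and $Z$ is independent of $(\cD, \zeta)$. If $\nu = 0$, then $\zeta$ is an auxiliary variable.

\paragraph{Reduction to a second difference.} Let $h(w) = \max_{a \in \cK} a\T w$ and
\begin{align*}
  \Delta = h(y + Z) + h(y - Z) - 2 h(y) \geq 0\,.
\end{align*}
Fix $\cD$. A policy whose mean action in context $0$ is $\bar{a} \in \operatorname{conv} \cK$ has suboptimality
\begin{align*}
  R_s(\pi) = \frac{\rho_s}{2} \big(h(y + Z) - \bar{a}\T (y + Z)\big)\,.
\end{align*}
Since $\bar{a}\T y \leq h(y)$, its values at $Z$ and $-Z$ add up to at least $\rho_s \Delta / 2$. By the symmetry of $Z$,
\begin{align}
  \Prob(R_s(\pi) > \rho_s u / 4 \mid \cD) \geq \tfrac{1}{2} \Prob_Z(\Delta > u)
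  \qquad \text{for all } \pi \text{ and } u\,.
  \label{eq:symmetrization}
\end{align}
Call $u > 0$ \emph{achievable} if some compact $\cK \subseteq \mathbb{B}$ with $h \geq 0$ satisfies
\begin{align*}
  \Prob_\zeta\big(\Prob_Z(\Delta \geq u) > 2 \delta\big) > \beta\,.
\end{align*}
Adding $0$ to such a set does not change $h$. Along an increasing sequence of finite subsets with a dense union, $\Delta$ converges pointwise. By Fatou's lemma, applied in $Z$ and then in $\zeta$, some finite subset containing $0$ satisfies $\Prob_\zeta(\Prob_Z(\Delta > u / 2) > 2 \delta) > \beta$. By \eqref{eq:symmetrization}, with probability greater than $\beta$, all policies in the corresponding problem have $\varepsilon_s(\pi, \delta) \geq \rho_s u / 8$. So it suffices to show that a constant multiple of $\psi(\bar{d}, \delta, \beta)$ is achievable.

We use two elementary facts. First, suppose that $a$ maximizes $a\T \zeta$ over $\cK$, and let $a' \in \cK$. Evaluating one of $h(y \pm Z)$ at $a$ and the other at $a'$ gives
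\begin{align}
  \Delta \geq |(a - a')\T Z| - \nu \, (a - a')\T \zeta\,.
  \label{eq:two points}
\end{align}
Second, a standard normal $w \in \R^j$ satisfies
\begin{align}
  \Prob(\|w\|^2 \leq 4 j) \geq 3 / 4\,, \qquad
  \Prob(\|w\|^2 \geq j / 50) \geq 3 / 4\,,
  \label{eq:chi}
\end{align}
by Markov's inequality and by the Chernoff bound $\Prob(\|w\|^2 \leq x j) \leq (e x)^{j / 2}$ for $0 < x < 1$.

The next lemma provides well-separated actions that are often nearly tied. For a finite set $\cC$, let $\gap(w)$ be the difference between the two largest of the numbers $a\T w$, $a \in \cC$.

\begin{lemma}
\label{lem:packing}
For each $j \geq 1$, there is a finite set $\cC_j$ of at least two unit vectors in $\R^j$ with the following properties. Distinct $a, a' \in \cC_j$ satisfy $a\T a' \leq 1 / 2$. For all $w$, $\max_{a \in \cC_j} a\T w \geq \|w\| / 2$. For a standard normal $w$ and any $p \in (0, 1 / 3]$,
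\begin{align*}
  \Prob\big(\gap(w) \leq 80 p / \sqrt{j}\big) > p\,.
\end{align*}
\end{lemma}
\begin{proof}
Take a maximal set of unit vectors with pairwise distances at least $1$. Separation gives the first property and maximality gives the second. Let $C_a$ be the set of $w$ for which $a$ is the unique maximizer. If $w \in C_a$ and $\gap(w) > u > 0$, then $w - u a / 2 \in C_a$, because $(a - a')\T a \leq 2$. So
\begin{align*}
  \Prob(\gap(w) > u)
  \leq \sum_a \Prob(w - u a / 2 \in C_a)
  = \sum_a \E\big[\mathbf{1}\{w \in C_a\} \, e^{-u a\T w / 2 - u^2 / 8}\big]
  \leq \E\big[e^{-u \|w\| / 4}\big]\,.
\end{align*}
Take $u = 80 p / \sqrt{j}$. By \eqref{eq:chi}, $u \|w\| / 4 \geq \sqrt{8} p$ with probability at least $3 / 4$. Since $1 - e^{-x} \geq x / 2$ on $[0, 1]$, we get $\Prob(\gap(w) \leq u) \geq \frac{3}{8} \sqrt{8} p > p$.
\end{proof}

We now give the three constructions.

\begin{lemma}
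\label{lem:ball}
The value $\sqrt{\bar{d}} / 800$ is achievable.
\end{lemma}
\begin{proof}
Let $\cK = \mathbb{B}$, so that $h$ is the Euclidean norm. Let $a = \zeta / \|\zeta\|$, and let $Z_\perp$ be the component of $Z$ orthogonal to $a$. Since $\|y - Z\| \geq a\T (y - Z)$ and $\|y\| = a\T y$,
\begin{align*}
  \Delta \geq \|y + Z\| - a\T (y + Z) \geq \frac{\|Z_\perp\|^2}{2 \|y + Z\|}\,.
\end{align*}
By \eqref{eq:chi}, $\|y\| \leq 2 d / \sqrt{\bar{d}}$ with probability at least $3 / 4 > \beta$. Given $\zeta$, with probability at least $1 / 2 > 2 \delta$, we have both $\|Z_\perp\|^2 \geq (d - 1) / 50 \geq d / 100$ and $\|Z\| \leq 2 \sqrt{d} \leq 2 d / \sqrt{\bar{d}}$. On these events, $\Delta \geq \sqrt{\bar{d}} / 800$.
\end{proof}

\begin{lemma}
\label{lem:rounded}
For an absolute constant $c' > 0$, the value $c' \min \{\sqrt{\bar{d}} L / \beta, \sqrt{L}\}$ is achievable.
\end{lemma}
\begin{proof}
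Let $p = 8 \beta / 3 \leq 1 / 3$ and $b = 80 p / \sqrt{d - 1}$. For a probability vector $q$ on $\cC_{d - 1}$, define
\begin{align*}
  f(q) = \Big(10 b \, (1 - \|q\|^2), \ \sum_a q_a a\Big) \in \R \times \R^{d - 1}\,.
\end{align*}
Let $\cK$ be the set of all $f(q)$. It is compact and has $h \geq 0$. It lies in $300 \mathbb{B}$, and scaling it into $\mathbb{B}$ divides $\Delta$ by $300$. We absorb this factor into $c'$.

Write $\zeta = (\zeta_1, w)$ and consider the event that $\zeta_1 \in [0.1, 2]$ and $\gap(w) \leq b$. Since $\Phi(2) - \Phi(0.1) > 3 / 8$, Lemma~\ref{lem:packing} shows that its probability exceeds $3 p / 8 = \beta$. Fix $\zeta$ in this event and put $\omega = 10 b \zeta_1 \in [b, 20 b]$. Then
\begin{align*}
  f(q)\T \zeta = \sum_a q_a a\T w + \omega (1 - \|q\|^2)\,.
\end{align*}
By the optimality conditions on the simplex, the maximizer of this concave quadratic is $q_a = \max \{a\T w - \tau, 0\} / (2 \omega)$ for some $\tau \in \R$. Let $a_1$ and $a_2$ have the largest and second largest values of $a\T w$. Then $q_{a_1} > 0$ and $q_{a_1} - q_{a_2} \leq b / (2 \omega) \leq 1 / 2$. As $q_{a_1} + q_{a_2} \leq 1$, we get $q_{a_1} \leq 3 / 4$.

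For $\eta \in (0, 1]$, let $q'$ be the mixture of $q$ and the point mass at $a_1$ with weights $1 - \eta$ and $\eta$. Its support is contained in that of $q$, where the gradient of the quadratic at $q$ is constant. So the linear term vanishes and
\begin{align*}
  (f(q) - f(q'))\T \zeta = \omega \|q - q'\|^2 \leq 40 b \eta^2\,.
\end{align*}
On the other hand,
\begin{align*}
  \|f(q) - f(q')\|
  \geq \eta \, a_1\T \Big(a_1 - \sum_a q_a a\Big)
  \geq \eta \, \frac{1 - q_{a_1}}{2} \geq \frac{\eta}{8}\,.
\end{align*}
Let $t = \Phi^{-1}(1 - 2 \delta)$ and $A = 12100 \beta / \sqrt{\bar{d}}$. Since $d / (d - 1) \leq 2$, we have $40 \nu b \leq A$. By \eqref{eq:two points}, with probability at least $4 \delta$ over $Z$, we have $\Delta \geq \eta t / 8 - A \eta^2$. The choice $\eta = \min \{1, t / (16 A)\}$ gives
\begin{align*}
  \Delta \geq \frac{\eta t}{16} = \min \Big\{\frac{t}{16}, \frac{t^2}{256 A}\Big\}\,.
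\end{align*}
Finally, $t / \sqrt{L}$ is a continuous positive function of $\delta \in (0, 1 / 8]$ that tends to $\sqrt{2}$ as $\delta \to 0$. So it is bounded below by a positive absolute constant.
\end{proof}

\begin{lemma}
\label{lem:product}
Let $k$ be an integer with $500^2 \bar{d} \leq k \leq d$ and $(\bar{d} / k)^k \geq \beta$. Then $\sqrt{k} / 8$ is achievable.
\end{lemma}
\begin{proof}
Form $k$ disjoint blocks of $j = \lfloor d / k \rfloor \geq d / (2 k)$ coordinates. Let $\cK = k^{-1/2} (\cC_j \times \dots \times \cC_j)$, with zeros in the unused coordinates. Then $\cK \subseteq \mathbb{B}$, $h \geq 0$, and $\Delta = k^{-1/2} \sum_{i = 1}^k \Delta_i$, where $\Delta_i \geq 0$ is the second difference for $\cC_j$ in block $i$.

Let $p = (\bar{d} / k)^{1/2} / 500$, so that $\bar{d} / k \leq p \leq 1 / 3$. By Lemma~\ref{lem:packing}, with probability greater than $p^k \geq \beta$, all $k$ blocks of $\zeta$ have a gap of at most $80 p / \sqrt{j}$. Moreover, $80 p \nu / \sqrt{j} \leq 80 \sqrt{2} / 500 \leq 1 / 4$.

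Fix such a $\zeta$. In each block, apply \eqref{eq:two points} to the two best elements of $\cC_j$, which are at distance at least $1$. This gives $\Delta_i \geq |\xi_i| - 1 / 4$ for independent standard normal $\xi_i$. Since $\Prob(|\xi_i| \geq 1 / 2) > 1 / 2$, with probability at least $1 / 2 > 2 \delta$, at least half of the blocks have $\Delta_i \geq 1 / 4$. In that case $\Delta \geq \sqrt{k} / 8$.
\end{proof}

To finish, let $k_* = \min \{d, k(\bar{d}, \beta)\}$ and $u_* = \min \{\sqrt{\bar{d}} L / \beta, \sqrt{L}\}$.

Suppose first that $k_* < 2 + 500^2 \bar{d}$. Since $L > 2$, we have $\psi(\bar{d}, \delta, \beta) \leq \sqrt{2} u_* + 500 \sqrt{\bar{d}}$. Lemmas~\ref{lem:rounded} and~\ref{lem:ball} achieve constant multiples of these two terms.

Otherwise, let $k = k_* - 1 \geq k_* / 2$. Then $e \bar{d} \leq 500^2 \bar{d} \leq k \leq d$. Since $k < k(\bar{d}, \beta)$, we must have $(\bar{d} / k)^k > \beta$. Now $\psi(\bar{d}, \delta, \beta) \leq u_* + \sqrt{2 k}$, and Lemmas~\ref{lem:rounded} and~\ref{lem:product} achieve constant multiples of these two terms.

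In either case, the construction for the larger term achieves a constant multiple of $\psi(\bar{d}, \delta, \beta)$. \qed

\end{document}
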